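# Policy iteration for average-cost MDPs with rare renewals: a logarithmic bound when frequently visited states have ordered actions

Claude

*Autonomous unpublished manuscript*

**Abstract.** This note studies average-cost Markov Decision Processes with $m$ states and $n$ state–action pairs in which, under every policy, the system is renewed within expected time $H$. Each state is assumed either to have ordered actions, such as keeping and replacing a machine, or, once entered, to be visited at most $K$ times on average before the next renewal. The main result is that Howard's policy iteration algorithm terminates in $O(m^2(n-m)^2K\log(2H))$ iterations. Earlier bounds in terms of $H$ grow at least linearly. The logarithm is necessary up to powers of $\log\log H$. In particular, the algorithm is not strongly polynomial even if the renewal probability is $1/2$ everywhere except at one uncontrolled state. Simple policy iteration can take exponential time even if all states have ordered actions.

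*Keywords:* Markov Decision Process; Average cost; Policy iteration; Replacement and maintenance; Polynomial algorithm

## 1. Introduction

Policy iteration is a standard method for solving a Markov Decision Process (MDP) with $m$ states and $n$ state–action pairs [9,13]. Howard's algorithm improves the policy at all states at once. Simple policy iteration, which is the simplex method with Dantzig's rule, improves it at one state. Both can take exponential time [4,5,8], but Ye [18] proved that both are strongly polynomial for a fixed discount factor; see [7,15] for sharper bounds.

For average costs, renewals play the role of discounting. Feinberg & Huang [6] studied replacement and maintenance problems in which one state is entered with probability at least $\gamma$ at every step. Using a reduction due to Ross [14], they bounded the number of iterations of both algorithms by $O(m(n-m)\gamma^{-1}\log(m^2\gamma^{-1}))$. Akian & Gaubert [1] assumed only that some state is reached in expected time at most $H$, and obtained the bound $O((n-m)H\log H)$ for Howard's algorithm. Zadorojniy et al. [19] designed a different, strongly polynomial, algorithm for controlled M/M/1 queues.

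The bounds in [1,6] say little about reliable equipment, because $1/\gamma$ and $H$ can be exponential in the size of the input. Ye's interior-point method [17] depends only logarithmically on $1/\gamma$, but Howard's algorithm in general does not. Zhong & Ye [20] constructed problems with discount factor $\beta=1-2^{-O(m)}$ and at most two actions per state on which it takes $2^{\Omega(m)}$ iterations. These correspond to average-cost problems with $\gamma=1-\beta$.

In many models, however, a long renewal cycle consists mostly of decisions of one simple kind, such as whether to keep or replace a machine. A choice among qualitatively different repairs is made only a few times. We therefore assume that each state either has ordered actions or, once entered, is visited at most $K$ times on average before a renewal. Theorem 1 gives an iteration bound for Howard's algorithm that is polynomial in $n$, linear in $K$ and $\log H$, and independent of the costs. Theorem 2 shows that the logarithm cannot be removed, even for $K=1$. Theorem 3 shows that simple policy iteration has no such bound. For deterministic MDPs, the two algorithms compare in the opposite way [12,20].

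Two earlier analyses are related to ours. Howard's algorithm needs only linearly many iterations for optimal stopping [3], where the stopping sets change monotonically. This monotonicity is lost when stopping is followed by a renewal. Madani [11] obtained weakly polynomial bounds for MDPs with special graph structure by viewing policy iteration as Newton's method in a scalar parameter. We also use a scalar parameter, and our last step is Ye's action elimination [18]. The new ingredients are a multiplicative potential and a proof that ordered states are nearly optimized whenever this potential decreases slowly.

## 2. Definitions

An MDP is given by a finite state space $I$, finite nonempty action sets $A(i)$, one-step costs $c(i,a)$, and transition probabilities $p(j|i,a)$. Put $m=|I|$ and $n=\sum_i|A(i)|$, and assume $n>m$. A *policy* $\phi$ selects an action $\phi(i)\in A(i)$ at each state, and $c_\phi$ is its cost vector. Inequalities between vectors are componentwise, and $\mathbf 1$ is the vector of ones.

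*Renewals.* Fix a probability distribution $\mu$ on $I$, viewed as a row vector, and a representation
$$p(j|i,a)=q(j|i,a)+\gamma(i,a)\mu(j),\qquad q(j|i,a)\ge0,\quad \gamma(i,a)\ge 0. \tag{1}$$
Thus with probability $\gamma(i,a)$ a *renewal* occurs, and the next state is drawn from $\mu$. In [1,6], $\mu$ is concentrated at a state $i^*$ and $\gamma(i,a)=p(i^*|i,a)$.

Let $q_{i,a}$ be the row vector $q(\cdot|i,a)$, let $Q_\phi$ have rows $q_{i,\phi(i)}$, and let $G^\phi=\sum_{t\ge0}Q_\phi^t$. Then $G^\phi(i,j)$ is the expected number of visits to $j$, starting from $i$, before the first renewal.

**Assumption 1.** There is a constant $H$ such that $G^\phi\mathbf 1\le H\mathbf 1$ for all policies $\phi$.

*Ordered actions.* Given $E\subseteq I$, define $G_E^\phi$ in the same way as $G^\phi$, after replacing the rows of $Q_\phi$ indexed by $E$ with zeros. This matrix counts visits only up to and including the first visit to $E$. For $a,a'\in A(i)$, write $a\preceq a'$ if
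$$q_{i,a}G_E^\phi\le q_{i,a'}G_E^\phi\qquad\text{for all policies }\phi .$$
This relation is reflexive and transitive. It holds, for every $E$, whenever $q_{i,a}\le q_{i,a'}$.

**Assumption 2.** There are a set $E\subseteq I$ and a constant $K\ge1$ such that

(i) $G^\phi(j,j)\le K$ for all $j\in E$ and all policies $\phi$;

(ii) if $i\notin E$ and $a,a'\in A(i)$, then $a\preceq a'$ or $a'\preceq a$.

The MDPs in [6] satisfy both assumptions with $E=I$ and $K=H=1/\gamma$. In the following examples, $H$ can be arbitrarily large while $K$ stays fixed.

**Example 1.** A machine is either operating or in a workshop, and Assumption 1 holds. At an operating state $i$, action $a$ renews the machine with probability $\gamma(i,a)$. Otherwise the machine evolves according to an arbitrary kernel $\tilde p(\cdot|i)$. This covers doing nothing, replacement, and imperfect preventive maintenance. The vectors $q_{i,a}=(1-\gamma(i,a))\tilde p(\cdot|i)$ are comparable.

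Let $E$ consist of the workshop states, where any number of repairs with arbitrary outcomes may be available. If every repair results in a renewal with probability at least $\gamma_0$, then Assumption 2 holds with $K=1/\gamma_0$. If instead the state records the number of workshop visits since the last renewal, it holds with $K=1$. Neither value depends on $\tilde p$.

**Example 2.** Consider a queue with states $0,\dots,m-1$ and batch arrivals. For $i\ge1$, suppose that $p(i-1|i,a)>0$, that $p(j|i,a)=0$ for $j<i-1$, and that the distributions $p(\cdot|i,a)$, $a\in A(i)$, are stochastically ordered. Let renewals be transitions to $0$, and let $E=\{0\}$. A path from $j+1$ to $0$ passes through $j$, so $G_E^\phi(j,l)$ is nondecreasing in $j\ge1$. Hence both assumptions hold, with $K=1$.

*Average-cost criterion.* Under Assumption 1, the support of $\mu$ is accessible from every state, so the MDP is unichain. The long-run average cost $g^\phi$ of a policy and its bias $b^\phi$, normalized by $\mu b^\phi=0$, form the unique solution of
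$$b^\phi=c_\phi-g^\phi\mathbf 1+Q_\phi b^\phi,\qquad \mu b^\phi=0; \tag{2}$$
see [13, Chapter 8]. A policy is optimal if $g^\phi=g^*:=\min_\psi g^\psi$.

*Polynomial algorithms.* An algorithm is *polynomial* if its running time is polynomial in the bit-size of the input. To be *strongly polynomial*, it must also use a number of arithmetic operations bounded by a polynomial in $n$ alone.

## 3. Policy iteration for average-cost MDPs

We consider the following family of algorithms.

1. Choose a policy $\phi_0$ and set $k=0$.
2. Compute $g_k=g^{\phi_k}$ and $b_k=b^{\phi_k}$. Stop if, for every $i$, the action $\phi_k(i)$ minimizes
$$c(i,a)+\sum_{j\in I}p(j|i,a)b_k(j)=c(i,a)+q_{i,a}b_k \tag{3}$$
over $a\in A(i)$. In this case $\phi_k$ is optimal.
3. Choose a set $S_k\subseteq I$ of states to *examine*. For $i\in S_k$, let $\phi_{k+1}(i)$ minimize (3), retaining $\phi_k(i)$ if possible. For $i\notin S_k$, let $\phi_{k+1}(i)=\phi_k(i)$.
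4. Increase $k$ by one and go to step 2.

The normalization of the bias does not affect the choices, so the algorithm need not know $\mu$, $q$, or $E$.

Howard's algorithm uses $S_k=I$. Simple policy iteration examines one state, at which the difference $\Delta_i$ between the minimum of (3) and $g_k+b_k(i)$ is most negative.

We divide a run into *rounds*. A round ends as soon as every state has been examined in it. A round of Howard's algorithm is one iteration. For the simplex method that examines the states one at a time in cyclic order, it is $m$ iterations.

**Theorem 1.** *If Assumptions 1 and 2 hold, then the algorithm terminates within $O(m^2(n-m)^2K\log(2H))$ rounds, for every initial policy and every choice of the sets $S_k$. In particular, this bounds the number of iterations of Howard's algorithm.*

By Cramer's rule, $\log H$ can be taken polynomial in the bit-size of $q$. Hence Howard's algorithm and the cyclic simplex method are polynomial whenever $K$ is polynomially bounded. When $E=I$, the bound in [1] is better than ours.

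Theorem 1 also applies to a discount factor $\beta$. Consider the average-cost MDP with transition probabilities $\beta p+(1-\beta)\mu$, which reverses Ross's reduction. By (2), the vector $b^\phi+(1-\beta)^{-1}g^\phi\mathbf 1$ for this MDP is the discounted cost of $\phi$ in the original one. The improvement steps therefore coincide, as in [6]. If Assumption 2 holds with $\beta q$ in place of $q$, the bound holds with $H=(1-\beta)^{-1}$.

The next theorem shows that the strong polynomiality proved in [6] is lost if the failure probability is allowed to be small at a single uncontrolled state.

**Theorem 2.** *For arbitrarily small $\gamma>0$ there is an MDP with rational data, $m=O((\log\log\gamma^{-1})^4)$ states, at most two actions per state, and states $i^*$ and $z$, such that:*

(i) *$p(i^*|i,a)=1/2$ for all $i\ne z$ and $a\in A(i)$, while $z$ has one action and moves to $i^*$ with probability $\gamma$;*

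(ii) *Assumptions 1 and 2 hold with $H=1/\gamma$ and $K=1$;*

(iii) *from some initial policy, Howard's algorithm takes $\Omega(\log\gamma^{-1}/\log\log\gamma^{-1})$ iterations, which is $2^{\Omega(m^{1/4})}$.*

Consequently, for $\varepsilon>0$, no bound of the form $\mathrm{poly}(n,K)(\log 2H)^{1-\varepsilon}$ holds under the assumptions of Theorem 1.

**Theorem 3.** *For each $d\ge1$ there is an MDP with $2d+2$ states, at most two actions per state, and bit-size polynomial in $d$, on which simple policy iteration takes at least $2^d$ iterations from some initial policy. It satisfies Assumptions 1 and 2 with $E=\emptyset$ and $\log H=O(d^3)$.*

## 4. Total-cost criterion

For a real number $\lambda$, consider the problem with one-step costs $c(i,a)-\lambda$ that ends at the first renewal. Under Assumption 1, this problem is transient. Hence [16] a single policy attains all components of
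$$h_\lambda=\min_\phi G^\phi(c_\phi-\lambda\mathbf 1),$$
and $h_\lambda(i)=\min_a\{c(i,a)-\lambda+q_{i,a}h_\lambda\}$. The *reduced costs*
$$\bar c(i,a)=c(i,a)-\lambda+q_{i,a}h_\lambda-h_\lambda(i)$$
are therefore nonnegative, and they vanish for some action at each state. For every policy $\phi$ and every real $g$, equation (2) and the definition of $\bar c$ give
$$\mu G^\phi(c_\phi-g\mathbf 1)=(g^\phi-g)\,\mu G^\phi\mathbf 1, \tag{4}$$
$$G^\phi(c_\phi-g\mathbf 1)-h_\lambda=G^\phi(\bar c_\phi+(\lambda-g)\mathbf 1). \tag{5}$$

By (4), $\mu h_{g^*}=0$. Replacing $c$ with the reduced costs for $\lambda=g^*$ subtracts $g^*$ from each $g^\phi$ and $h_{g^*}$ from each $b^\phi$, and does not change the run. In this section and the next, we thus assume that $c\ge0$, that each state has an action of cost zero, and that $g^*=0$. Then
$$-H\lambda\mathbf 1\le h_\lambda\le-\lambda\mathbf 1,\qquad\lambda\ge0. \tag{6}$$
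The function $f(\lambda)=-\mu h_\lambda$ is convex and strictly increasing, and $\lambda\le f(\lambda)\le H\lambda$ for $\lambda\ge0$.

If the algorithm stops, extend the run by repeating its last policy with $S_k=I$. Given a *level* $\lambda>g_k$, put
$$s_k=\lambda-g_k,\qquad x_k=b_k-h_\lambda .$$
By (2) and (5),
$$x_k=\bar c_{\phi_k}+s_k\mathbf 1+Q_{\phi_k}x_k. \tag{7}$$
Minimizing (3) is equivalent to minimizing $\bar c(i,a)+q_{i,a}x_k$. The biases need not be monotone in $k$, but the vectors $x_k/s_k$ are.

**Lemma 4.** *If $\lambda>g_k$, then $s_{k+1}\ge s_k$ and $\mathbf 1\le x_{k+1}/s_{k+1}\le x_k/s_k$. In addition,*
$$\frac{x_{k+1}(i)}{s_{k+1}}\le\frac{\bar c(i,a)+s_k+q_{i,a}x_k}{s_k},\qquad i\in S_k,\ a\in A(i). \tag{8}$$

**Proof.** Let $\psi=\phi_{k+1}$ and $w=\bar c_\psi+s_k\mathbf 1+Q_\psi x_k$. Step 3 and (7) imply $w\le x_k$. Iterating the monotone map $x\mapsto\bar c_\psi+s_k\mathbf 1+Q_\psi x$ gives
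$$G^\psi(\bar c_\psi+s_k\mathbf 1)\le w\le x_k .$$
By (5), $G^\psi(c_\psi-g_k\mathbf 1)\le b_k$. Multiplying by $\mu$ and using (4), we obtain $g_{k+1}\le g_k$. Since $\bar c\ge0$,
$$\mathbf 1\le \frac{x_{k+1}}{s_{k+1}}=G^\psi\Big(\frac{\bar c_\psi}{s_{k+1}}+\mathbf 1\Big)\le G^\psi\Big(\frac{\bar c_\psi}{s_k}+\mathbf 1\Big)\le \frac{w}{s_k}\le \frac{x_k}{s_k}.$$
For $i\in S_k$, the value $w(i)$ is the minimum over $a$ of the numerator on the right of (8). $\square$

Define the potential
$$\Phi_k(\lambda)=\sum_{i\in I}\ln\frac{x_k(i)}{s_k}-\ln s_k .$$
By Lemma 4, each of its $m+1$ terms is nonincreasing in $k$.

## 5. Quiet windows and proof of Theorem 1

Put $\eta=1/(12mK)$ and $\rho=e^\eta$. A *window* consists of $n-m+2$ consecutive rounds. A window leading from $\phi_k$ to $\phi_{k'}$ is *quiet* at a level $\lambda>g_k$ if $\Phi_k(\lambda)-\Phi_{k'}(\lambda)\le\eta$.

Fix such a window, and let $s=s_k$ and $x=s\,x_{k'}/s_{k'}$. Since the terms of the potential are nonincreasing and their total decrease is at most $\eta$,
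$$s\le s_l\le\rho s,\qquad x\le x_l\le\rho x,\qquad k\le l\le k'. \tag{9}$$
Let $u$ be the value of the transient problem with one-step costs $\bar c+s$ outside $E$ and terminal costs $x$ on $E$. That is,
$$u(i)=\begin{cases}x(i),& i\in E,\\ \min_{a\in A(i)}\{\bar c(i,a)+s+q_{i,a}u\},& i\notin E.\end{cases} \tag{10}$$
The next lemma holds however often the states outside $E$ are visited.

**Lemma 5.** *The inequality $x_l\le\rho u$ holds throughout the last round of the window, including $l=k'$.*

**Proof.** Call a vector $y$ *excessive* if $y\ge0$ on $E$ and, for some policy $\phi$, $y\ge Q_\phi y$ outside $E$. Such a vector equals $G_E^\phi\nu$ for some $\nu\ge0$. Hence $y\ge0$, and
$$a\preceq a'\quad\Longrightarrow\quad q_{i,a}y\le q_{i,a'}y. \tag{11}$$
By (7), (9), and (10), the vectors $u$ and $x_l-u$, $k\le l\le k'$, are excessive.

For $i\notin E$, let $\sigma(i)$ be a $\preceq$-greatest minimizer in (10). It exists by Assumption 2(ii). Suppose that $i$ is examined at iteration $l$ of the window, and write $a=\phi_{l+1}(i)$ and $\sigma=\sigma(i)$. Then
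$$\bar c(i,a)+q_{i,a}x_l\le\bar c(i,\sigma)+q_{i,\sigma}x_l. \tag{12}$$
If $\sigma\preceq a$, then (11), applied to $x_l-u$, shows that (12) remains true with $u$ in place of $x_l$. In that case $a$ is a minimizer in (10), so $a\preceq\sigma$. Thus $a\preceq\sigma$ in all cases. After the first round, every action used at a state $i\notin E$ is therefore $\preceq\sigma(i)$.

For an action $a\preceq\sigma=\sigma(i)$, put $D=(q_{i,\sigma}-q_{i,a})u$, which is nonnegative by (11). Define the *index*
$$\kappa(i,a)=\frac{\bar c(i,a)+\rho s}{u(i)-q_{i,a}u}=\frac{\bar c(i,a)+\rho s}{\bar c(i,\sigma)+s+D}.$$
The denominator is positive. Since $\kappa(i,\sigma(i))\le\rho$, at most $n-m$ indices exceed $\rho$.

Consider a policy $\phi_l$ at or after the end of the first round. Suppose that $M\ge\rho$ bounds the indices of its actions outside $E$. Then $Mu-x_l$ is excessive. Indeed, it is nonnegative on $E$ by (9), and outside $E$,
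$$M(u-Q_{\phi_l}u)\ge\bar c_{\phi_l}+\rho s\mathbf 1\ge x_l-Q_{\phi_l}x_l .$$
In particular, $x_l\le Mu$. If $i\notin E$ is examined and receives action $a$, then (12) and (11) give
$$\bar c(i,a)\le\bar c(i,\sigma)+(q_{i,\sigma}-q_{i,a})x_l\le\bar c(i,\sigma)+MD .$$
Consequently,
$$\kappa(i,a)\le\frac{\bar c(i,\sigma)+\rho s+MD}{\bar c(i,\sigma)+s+D}\le M,$$
and the last inequality is strict if $M>\rho$.

Let $M_l$ be the maximum of $\rho$ and the indices used by $\phi_l$. We have shown that, after the first round, $M_l$ is nonincreasing. It decreases strictly during each round that starts with $M_l>\rho$, because every state is examined in that round. Hence $M_l=\rho$ after $n-m+1$ rounds. $\square$

**Lemma 6.** *If a window starting at iteration $k$ is quiet at level $\lambda$, then*
$$f(g_k)\le\tfrac14f(\lambda)\qquad\text{and}\qquad x_k\le\tfrac43Hs_k\mathbf 1 .$$

**Proof.** Let the policy $\pi$ attain $h_{g_k}$. By (5),
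$$y:=h_{g_k}-h_\lambda=G^\pi(\bar c_\pi+s\mathbf 1)>0 .$$
Each $i\in E$ is examined at some iteration $l$ of the last round. By Lemma 4, inequality (8), the bound $s\le s_l$, and Lemma 5,
$$u(i)\le s\,\frac{x_{l+1}(i)}{s_{l+1}}\le\bar c(i,\pi(i))+s+q_{i,\pi(i)}x_l\le\rho\big(\bar c(i,\pi(i))+s+q_{i,\pi(i)}u\big).$$
Let $u_E$ equal $u$ on $E$ and zero elsewhere. Since $1-1/\rho\le\eta$, the last inequality and (10) give
$$u\le\bar c_\pi+s\mathbf 1+Q_\pi u+\eta u_E .$$
Therefore $u\le y+\eta G^\pi u_E$.

Let $F(i,j)$ be the probability under $\pi$ of visiting $j$ from $i$ before a renewal, with $F(i,i)=1$. Then $G^\pi(i,j)=F(i,j)G^\pi(j,j)$. Also $y(i)\ge F(i,j)y(j)$, because $y$ is an expected sum of nonnegative costs. Assumption 2(i) now implies
$$\sum_{j\in E}G^\pi(i,j)y(j)\le mK\,y(i).$$
Thus $C=\max_iu(i)/y(i)$ satisfies $C\le1+\eta mKC$, and so $C\le12/11$. By (9) and Lemma 5,
$$x_k\le\rho x_{k'}\le\rho^2u\le\tfrac{12}{11}e^{1/6}y\le\tfrac43y .$$
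Multiplying by $\mu$ gives $f(\lambda)\le\frac43(f(\lambda)-f(g_k))$, which is the first claim. Evaluating at $g_k$ a policy that attains $h_\lambda$ gives $y\le Hs_k\mathbf 1$, which proves the second. $\square$

**Proof of Theorem 1.** Consider the start of a round, and let $r$ be the largest cost of an action in the current policy. If $r=0$, the average cost and the bias vanish, and the algorithm stops. Suppose that $r>0$. We show that after $O(m^2K\log(2H))$ windows, no action of cost at least $r$ is ever used again. At most $n-m$ actions have positive cost, so this proves the theorem.

Define levels by $\lambda_0=2r$ and $f(\lambda_j)=2^{-j}f(\lambda_0)$. Divide the rest of the run into consecutive windows. Start at level $\lambda_0$, and pass from $\lambda_j$ to $\lambda_{j+1}$ at the end of the first window that is quiet at the current level $\lambda_j$.

Let $g$ be the average cost at such a change of level. Lemmas 4 and 6 give $0\le f(g)\le f(\lambda_j)/4$. Hence $\lambda_{j+1}>g$, and the potential at the new level is defined. By convexity,
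$$\frac{\lambda_{j+1}-g}{\lambda_j-g}\ge\frac{f(\lambda_{j+1})-f(g)}{f(\lambda_j)-f(g)}\ge\frac13 .$$
Also $h_{\lambda_{j+1}}\ge h_{\lambda_j}$, so the change does not increase $x_k$. It therefore increases the potential by at most $(m+1)\ln3$.

Initially $0\le g_k\le r$ and $b_k\le Hr\mathbf 1$. Thus $s_k\ge r$ and, by (6), $x_k\le3Hr\mathbf 1$. The initial potential is at most $m\ln(3H)-\ln r$. The potential is always at least $-\ln(2r)$, since $x_k\ge s_k\mathbf 1$ and $s_k\le\lambda_0$.

Let $J=\lceil\log_2(5H^2)\rceil$. Every window that is not quiet decreases the potential by more than $\eta$. Hence a quiet window at level $\lambda_J$ occurs among the first
$$J+1+\eta^{-1}\big(m\ln(3H)+\ln2+J(m+1)\ln3\big)=O(m^2K\log(2H))$$
windows. Lemmas 4 and 6 give $x_l\le\frac43H\lambda_J\mathbf 1$ at this level for all subsequent $l$. Since $b_l\le x_l$ and $g_l\le\lambda_J$,
$$c_{\phi_l}\le G^{\phi_l}c_{\phi_l}=b_l+g_lG^{\phi_l}\mathbf 1\le\tfrac73H\lambda_J\mathbf 1 .$$
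Finally, $\lambda_J\le f(\lambda_J)\le2^{1-J}Hr$. Every action used from then on has cost at most $14r/15$. $\square$

## 6. Iterated square roots and proof of Theorem 2

The construction uses a small circuit that interpolates the square root at exponentially many points. It is a hyperbolic version, with nonnegative coefficients, of the folding idea of Ben-Tal & Nemirovski [2]. Auxiliary notation in this section and the next is local.

Let $N=2^d$ and $R>1$. For an input $y>0$, set $\alpha_0=1+y$ and $\alpha_0'=R^N+R^{-N}y$. For $t=1,\dots,d$, set
$$\alpha_t=\min\{\alpha_{t-1},\alpha'_{t-1}\},\qquad \alpha'_t=\frac{\alpha_{t-1}+\alpha'_{t-1}}{R^{N/2^t}+R^{-N/2^t}} .$$
The output is $T_R(y)=(\alpha_d+\alpha_d')/(R+2+R^{-1})$.

**Lemma 7.** *Let $j\in\{0,\dots,N-1\}$. On the interval $(R^{2j},R^{2j+2})$, each minimum is attained by a unique argument, and this choice does not depend on $y$. The function $T_R$ maps this interval affinely and increasingly onto $(R^j,R^{j+1})$.*

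**Proof.** Write $y=R^{2\theta}$ with $j<\theta<j+1$, and let
$$\ell_k=R^k+R^{-k}y=2\sqrt y\,\cosh((k-\theta)\ln R).$$
By induction, $\alpha_t$ and $\alpha'_t$ are the values of $\ell$ at the endpoints of the dyadic interval of length $N/2^t$ that contains $\theta$. Indeed, the minimum selects the endpoint closer to $\theta$, and the identity $\ell_{k-h}+\ell_{k+h}=(R^h+R^{-h})\ell_k$ produces the value at the midpoint.

Hence $T_R(y)=(\ell_j+\ell_{j+1})/(R+2+R^{-1})$. This affine function equals $R^j$ at $y=R^{2j}$ and $R^{j+1}$ at $y=R^{2j+2}$. $\square$

**Proof of Theorem 2.** Choose powers of two $V$ and $W$ with $2d\le V<4d$ and $3d^2\le W<6d^2$. Put
$$\omega=1+1/N,\qquad Z=\omega^{NV},\qquad B=Z^W,\qquad L=\log_2(NVW).$$
Then $B=\omega^{2^L}$ and $N^2\le Z\le e^{4d}$. Take $d$ large enough that $L\le2d$ and $Z>4WN$.

*The circuit.* Let $T$ be obtained by applying $T_R$ successively with $R=B^{1/2},B^{1/4},\dots,B^{1/2^L}=\omega$. This circuit contains $Ld\le W-1$ minima. By Lemma 7, $T$ maps $(B^j,B^{j+1})$ affinely onto $(\omega^j,\omega^{j+1})$ for $0\le j<N$, with unique and constant choices in all minima. Since $T$ is continuous and nondecreasing, $T(y)\le\omega^N<3$ for $0<y\le B^N$.

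Using $W$ copies of $T$, form the circuit with input $s$ and output
$$\frac1W\sum_{r=0}^{W-1}T(s/Z^r)-4 .$$
Arrange its nodes in layers $0,\dots,\Lambda$, where $\Lambda=L(d+2)+1$. Layer $0$ is the input. Every other node is either the minimum of two nodes in the preceding layer, or an affine function of nodes in that layer whose coefficients are nonnegative and sum to at most one.

*The MDP.* The states are the nodes and one more state $o$. Let $z$ be the input node and $i^*$ the output node. An affine node in layer $t$ has one action, whose cost is $2^{-t}$ times its constant term. It moves to each of its arguments with probability equal to half the corresponding coefficient, to $i^*$ with probability $1/2$, and to $o$ otherwise. A minimum node has two actions of cost zero, one for each argument. Each moves to that argument or to $i^*$ with equal probabilities.

The states $o$ and $z$ have one action of cost zero. They move to $i^*$ with probabilities $1/2$ and $\gamma$, respectively, and otherwise stay in place. Here
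$$\gamma^{-1}=2+2^{\Lambda+1}Z^{NW}.$$
Statement (i) is clear. For (ii), let renewals be transitions to $i^*$, and let $E$ consist of the minimum nodes. None of them can be revisited before a renewal. Also $m=O(d^4)$ and $\log\gamma^{-1}=\Theta(NWd)$, so $d=\Theta(\log\log\gamma^{-1})$.

A policy $\phi$ selects one argument in each minimum. Put $s^\phi=-(\gamma^{-1}-2)g^\phi$. Equation (2) gives $b^\phi(o)=-2g^\phi$ and $b^\phi(z)=s^\phi-2g^\phi$. By induction on $t$, for a node $i$ in layer $t$, the number $2^t(b^\phi(i)+2g^\phi)$ is its value under $\phi$ at the input $s^\phi$. Thus Howard's algorithm selects, in each minimum, an argument with the smaller current value. The condition $b^\phi(i^*)=0$ becomes
$$\frac1W\sum_{r=0}^{W-1}Y_r^\phi(s^\phi)+Z^{-NW}s^\phi=4, \tag{13}$$
where $Y_r^\phi$, the output of copy $r$ under $\phi$, is affine with nonnegative slope and intercept.

The sequence $s^{\phi_k}$ is nondecreasing, because $g_k$ is nonincreasing. If $\phi$ attains all minima at an input $s\in(0,Z^{NW}]$, then the left side of (13), evaluated at $s$, is less than $4$. Hence $s^\phi>s$. In particular, the algorithm cannot stop until $s^{\phi_k}>Z^{NW}$.

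*The run.* For $0\le t<NW$, let $U_t=(Z^t,Z^{t+W})$. On $U_t$, copy $t\bmod W$ has unique and constant minimizing choices, which we denote by $\pi_t$. Under these choices its slope exceeds $1/(NZ^{t+W})$. By (13),
$$\phi\text{ uses }\pi_t\quad\Longrightarrow\quad s^\phi<4WNZ^{t+W}<Z^{t+W+1}. \tag{14}$$

Suppose that $s^{\phi_k}\in U_t$ and that $\phi_k$ agrees with $\pi_t$ in the first $l$ minima of this copy. The arguments of these minima, and of the next one if there is one, then have their true values. So $\phi_{k+1}$ agrees with $\pi_t$ in all of them. Thus $W-1$ consecutive iterations with $s^{\phi_k}\in U_t$ produce $\pi_t$, and further such iterations retain it.

Let $\phi_0$ attain all minima at a point of $(Z^{W-1},Z^W)$. It uses $\pi_0,\dots,\pi_{W-1}$, and $s^{\phi_0}>Z^{W-1}$. For $0\le t\le(N-1)W$, let $k(t)$ be the first index $k$ with $s^{\phi_k}\ge Z^{t+W}$. We prove by induction that
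$$s^{\phi_{k(t)}}<Z^{t+W+1}. \tag{15}$$
If $t<W$, all earlier values $s^{\phi_k}$ lie in $U_t$, so $\pi_t$ has been retained. If $t\ge W$, the induction hypothesis for $t-W+1,\dots,t-1$ provides $W-1$ distinct earlier values in $U_t$. By monotonicity, the last $W-1$ values before $k(t)$ lie in $U_t$. In both cases $\phi_{k(t)}$ uses $\pi_t$, and (14) gives (15).

The indices $k(t)$ are therefore distinct, and the run has at least $(N-1)W$ iterations. This proves (iii). $\square$

## 7. A binary counter and proof of Theorem 3

As in the example of Klee & Minty [10], we scale the data so that Dantzig's rule follows a prescribed order.

**Proof of Theorem 3.** For $j=1,\dots,d$, let states $2j-1$ and $2j$ form group $j$. Each has the actions *keep* and *replace*. Given a policy, consider the equations
$$\theta_j=2^{j^2}-\xi+\sum_{l>j}u_{2l},\qquad \xi=\sum_{l=1}^du_{2l-1}, \tag{16}$$
where, for $i$ in group $j$, $u_i=\theta_j$ if $i$ keeps and $u_i=0$ otherwise. Each $\theta_j$ is a decreasing affine function of $\xi$, so the solution is unique. By Cramer's rule, the ratio of any two nonzero values $|\theta_j|$ is less than $\Gamma=(d+2)!\,2^{d^2}$.

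*The MDP.* Put $w_i=\Gamma^{2d-i}$, $C_j=2^j\Gamma^{2d}$, and $\varepsilon=1/(2C_d)$. Add states $o$ and $z$, each with one action of cost zero. The state $o$ renews surely. The state $z$ renews with probability $\varepsilon$ and otherwise stays in place. Let $\mu(2j-1)=1/C_j$, with the remaining mass at $o$.

Replacing costs zero and renews surely. Keeping at a state $i$ of group $j$ costs $-2^{j^2}w_i$, and its nonzero entries in (1) are
$$q(i|i)=1-\frac{w_i}{C_j},\qquad q(2l|i)=\frac{w_i}{C_l}\quad(l>j),\qquad q(z|i)=\varepsilon(w_i-1+2\varepsilon w_i).$$
The entries other than $q(z|i)$ sum to $1-2\varepsilon w_i$, and $0\le q(z|i)\le\varepsilon w_i$. So every action renews with probability at least $\varepsilon$. Both assumptions hold with $E=\emptyset$ and $H=1/\varepsilon=2^{O(d^3)}$.

Set $g=-\xi$, $b(o)=\xi$, $b(z)=\xi/\varepsilon$, and $b(i)=\xi-C_ju_i$. Then $\mu b=0$. Expression (3) equals $0$ for replacing and $-w_i\theta_j-(C_j-w_i)u_i$ for keeping. It follows that $(g,b)$ solves (2).

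Thus a keeping state is improvable exactly when $\theta_j<0$, and then $\Delta_i=C_j\theta_j$. A replacing state is improvable exactly when $\theta_j>0$, and then $\Delta_i=-w_i\theta_j$. By the choice of $\Gamma$, simple policy iteration obeys the following rule: switch an improvable keeping state if there is one, and otherwise switch the improvable state with the least index.

*The run.* Let $t_d$ be the least length of a complete run that obeys this rule and starts with all states replacing. Along such a run, $\xi=-g$ is nondecreasing and starts at zero. For every policy, $\xi<2^{d^2}$. Otherwise, downward induction in (16) would give $\theta_j\le0$ for all $j$, and then $\xi\le0$. Hence $\theta_d>0$ for every policy, and $t_1=2$.

Let $d\ge2$. When the two states of group $d$ use the same action, the lower groups satisfy (16) for $d-1$ groups, with $\xi-u_{2d}$ in place of $\xi$. The run therefore starts with a complete run for $d-1$ groups. Then state $2d-1$ switches to keeping.

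At this point, downward induction gives $\theta_j\ge-2^{d-1-j}\xi$ for $j<d$. By (16),
$$\xi\ge2^{d^2}-\xi-(2^{d-1}-1)\xi ,$$
and so $\xi>2^{(d-1)^2}$. As long as state $2d$ replaces, it follows that $\theta_j<0$ for all $j<d$. The rule thus returns all lower states to replacing, and only then switches state $2d$. A second complete run for $d-1$ groups follows. Hence $t_d\ge2t_{d-1}$, and $t_d\ge2^d$. $\square$
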